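# Unconditional Mixing of Ergodic Generative Flows on Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ergodic Generative Flow (EGF) moves a point by one of finitely many diffeomorphisms, selected by a state-dependent policy. Its theory relies on policies that have an invariant density and mix in $L^2$. On spheres, this is known for constant policies and their small perturbations, but not for the policy that training produces. We ask whether a good choice of moves can force *every* policy to mix, and we show that it can. If finitely many algebraic rotations of $\mathbb S^2$ generate a group with infinitely many ends, then every positive continuous policy on these moves and their inverses has a unique invariant probability measure. This measure is equivalent to the volume, and mixing is exponential in every $L^q$, $1<q<\infty$. The result covers the six rotations of the original EGF experiments. In every dimension $d\ge2$, four explicitly constructed moves have the same property. Consequently, any frozen positive smooth policy matches any smooth target exactly with a smooth outflow. For these moves, this extends the Bourgain–Gamburd theorem to place-dependent probabilities, with no smallness, reversibility or Hölder assumption.

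## 1. Introduction

Generative flows sample from a target by running a Markov chain and stopping it at a random time (Bengio et al., 2021; Brunswic et al., 2024). In the Ergodic Generative Flows of Brunswic et al. (2025), each step applies one of finitely many fixed transformations, and a neural network with a softmax head decides which one. On a sphere, the transformations may be rotations.

Two properties of the policy drive the theory. First, an ergodic invariant measure equivalent to the volume makes the policy universal: by adjusting only the outflow, one approximates any target. Second, summable $L^2$-mixing yields the outflow as a convergent series.

On spheres, Brunswic et al. (2025) verify the first property for the uniform policy, and they suggest looking for a regularization that would control the second during training. The later work of Brunswic (2026) on general state spaces takes both an invariant background measure and summable mixing as hypotheses. A trained policy, however, may be far from uniform, and in general it does not preserve the volume.

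We ask: **can the moves be chosen once, so that every policy a network can represent has an invariant density and mixes?** The answer is yes. On $\mathbb S^2$, the moves already used in practice have this property.

**Main contributions:**

1. We prove that every positive continuous policy mixes exponentially, for algebraic rotations of $\mathbb S^2$ generating a group with infinitely many ends, and for four rational rotations of $\mathbb S^d$ in every dimension $d\geq2$.
2. We prove an escape theorem for non-reversible random walks in almost periodic environments on groups with infinitely many ends. This is the main new ingredient.
3. For a frozen Hölder policy, we describe all 0-flows and, for Hölder targets, all exact solutions of the flow-matching equation.

## 2. Preliminaries: Policies, 0-Flows and Mixing

Let $\lambda$ be the normalized volume of $\mathbb S^d$, $d\ge2$. Throughout, $\Sigma$ is a finite set of rotations, closed under inversion, and $\Gamma$ is the group it generates. A *policy* is a family of measurable functions $\alpha_s\geq0$, $s\in\Sigma$, with sum $1$. It is *admissible* if every $\alpha_s$ is continuous and positive. A softmax network with Lipschitz activations gives a Lipschitz admissible policy at every value of its weights.

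The forward kernel and its action on densities are
$$\pi^*_\to(x)=\sum_{s}\alpha_s(x)\delta_{sx},\qquad L\varphi(y)=\sum_s(\alpha_s\varphi)(s^{-1}y).$$
We write $Q$ for the operator $L$ of the uniform policy. An *outflow* is a finite non-negative measure $F^*_\to$. If it satisfies the flow-matching equation
$$F_{\rm init}+F^*_\to\pi^*_\to=F_{\rm term}+F^*_\to,\tag{1}$$
then the associated sampler draws exactly from $F_{\rm term}$ in finite expected time (Brunswic et al., 2024).

A *0-flow* is a non-zero finite invariant measure. The policy is *summably $L^2$-mixing* if it has an invariant measure $h\lambda$ equivalent to $\lambda$ and
$$\sum_{n\ge0}\ \sup\Big\{\int (L^n\varphi)^2h\,d\lambda\ :\ \|\varphi\|_2=1,\ \int\varphi\,d\lambda=0\Big\}<\infty .$$

If $\Gamma$ is dense in a compact simple group and has algebraic entries, then $Q$ has a spectral gap (Bourgain & Gamburd, 2008; Benoist & de Saxcé, 2016). Three limitations separate this fact from trained policies.

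**Limitation ①:** Compactness gives a 0-flow for each admissible policy, but that measure could be singular. The universality theorem needs one equivalent to $\lambda$.

**Limitation ②:** The operator $L$ is a contraction of $L^1$, but it may expand the $L^2$ norm. Perturbation theory transfers the gap of $Q$ only to nearly constant policies.

**Limitation ③:** A policy can steer the chain towards a small set. With a measurable policy, this can destroy every invariant density, even if all moves have probability bounded below (Proposition 3.7). Any positive result must therefore use continuity.

## 3. Unconditionally Mixing Moves

**Definition 3.1.** The set $\Sigma$ is *unconditionally mixing* if every admissible policy has the following properties.

1. It has exactly one invariant probability measure. This measure is $h\lambda$, where $h>0$ almost everywhere and $h\in L^q$ for all $q<\infty$.
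2. For each $1<q<\infty$ there are $C<\infty$ and $\theta<1$ such that, for all $n\geq0$ and $\varphi\in L^q$,
$$\Big\|L^n\varphi-h\int\varphi\,d\lambda\Big\|_q\le C\theta^n\|\varphi\|_q.\tag{2}$$

Two ideas lead to such sets.

**Escape.** A continuous policy cannot concentrate the product of its moves on few elements of $\Gamma$. If it could trap that product, averaging copies of the trap would produce a bounded flow with no net flux to infinity. Comparing the trap with this average gives a contradiction when the Cayley graph branches.

**Freezing.** Rotations preserve distances, so chains started at nearby points choose their $n$ moves with the same law up to a factor $e^{\eta n}$, with $\eta$ small. Hence $L^n$ is dominated by a bounded number of convolution operators, up to that factor. Escape makes these operators contract high frequencies by $e^{-cn}$, which absorbs the loss.

Section 3.1 makes both ideas precise. Sections 3.2 and 3.3 give the main results, and Section 3.4 discusses the hypotheses. Proofs are in the appendices.

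### 3.1. Mixing From Escape

We lift the policy to a group $G$ acting transitively on the sphere. We take $G=\mathrm{SO}(d+1)$ if $d\ne3$, and the group of unit quaternions if $d=3$. Thus its Lie algebra $\mathfrak g$ is simple. We assume $\Sigma\subset G$ and also write $\lambda$ for Haar measure.

For the chain started at $x\in G$, let $W_n=s_n\cdots s_1$ be the product of the first $n$ moves, and set
$$p_n(x,g)=\mathbb P_x(W_n=g).$$
The Cayley graph of $\Gamma$ has edges $u\to su$. The group has *infinitely many ends* if removing some ball from this graph leaves at least three infinite components. Examples include non-abelian free groups, groups containing one with finite index, and non-trivial free products other than $\mathbb Z/2*\mathbb Z/2$.

**Theorem 3.2 (Escape).** *Suppose that $\Gamma$ is dense in $G$ and has infinitely many ends. For every admissible policy on $G$ there are $C,c>0$ such that*
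$$p_n(x,g)\le Ce^{-cn}\qquad\text{for all }x\in G,\ g\in\Gamma,\ n\geq0 .$$

This theorem uses neither algebraic entries nor a spectral gap. Its proof works in any compact connected Lie group.

Now suppose that the entries of $\Sigma$ lie in a real number field $K$. Let $V$ be the orthogonal complement of the $G$-fixed vectors in the exterior algebra $\bigwedge\mathfrak g$. It is defined over $\mathbb Q$. Write $\Gamma_v$ for the stabilizer of $v\in V$. Put $m_{x,n}=p_n(x,\cdot)$ and $\sigma_{x,n}=\check m_{x,n}*m_{x,n}$, where $\check m(g)=m(g^{-1})$.

**Theorem 3.3 (Master mixing theorem).** *Let $\Gamma$ be dense in $G$ with entries in $K$, and let the policy be admissible. Suppose that there are $c>0$ and $n_0$ such that*
$$\sigma_{x,n}^{*\ell}(\Gamma_v)\le e^{-cn\ell}\tag{3}$$
*for all $n\ge n_0$, $\ell\geq1$, $x\in G$ and non-zero $v\in V(K)$. Then both properties of Definition 3.1 hold, on $G$ and on the sphere.*

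### 3.2. Mixing on Spheres

**Theorem 3.4.** *Let $\Sigma\subset \mathrm{SO}(3)$ have algebraic entries and generate a group with infinitely many ends. Then $\Sigma$ is unconditionally mixing on $\mathbb S^2$.*

The Earth-science experiments of Brunswic et al. (2025) use the rotations by $\pm\pi/4$ about the three coordinate axes. These generate the amalgam $S_4*_{D_4}D_8$ of finite groups, with indices $3$ and $2$ (Radin & Sadun, 1998). This group is virtually free and has infinitely many ends, so Theorem 3.4 applies to those experiments.

**Theorem 3.5.** *For every $d\ge2$ there are $a,b\in\mathrm{SO}_{d+1}(\mathbb Q)$ such that $\{a^{\pm1},b^{\pm1}\}$ is unconditionally mixing on $\mathbb S^d$.*

With the moves of either theorem, every admissible policy satisfies the ergodicity hypothesis of the universality theorem of Brunswic et al. (2025). Its 0-flows are exactly the positive multiples of $h\lambda$.

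### 3.3. Exact Flow Matching With a Frozen Policy

**Corollary 3.6.** *Take $\Sigma$ as in Theorem 3.4 or 3.5, and any Hölder admissible policy.*

1. *The density $h$ is continuous and positive, and the policy is summably $L^2$-mixing.*
2. *Let $F_{\rm init}$ and $F_{\rm term}$ be probability measures with Hölder densities. There is a continuous $f_0$ with $\min f_0=0$ such that the outflows solving (1) are exactly $(f_0+th)\lambda$, $t\ge0$.*
3. *If the policy and the two densities are smooth, then so are $h$ and $f_0$.*

In particular, a randomly initialized tanh policy that is never trained can still sample every smooth target exactly.

### 3.4. Role of the Hypotheses

**Proposition 3.7.** *Let $\Gamma$ be dense in $G$.*

1. *There is a measurable policy on $\mathbb S^d$, with all $\alpha_s$ bounded below by a positive constant, that has no absolutely continuous 0-flow.*
2. *Suppose only that $Q$ has norm less than $1$ on the mean-zero functions of $L^2(\mathbb S^d)$. Then the admissible policies satisfying (2) for $q=2$, with some invariant density $h>0$, form an open dense set in the uniform topology.*

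## 4. Related Work

For constant policies, the spectral gap is due to Bourgain & Gamburd (2008) and Benoist & de Saxcé (2016). We use the flattening lemma of the latter, and Lemma B.1 follows their argument while tracking its dependence on $n$. High-frequency bounds of this kind are called restricted spectral gaps by Boutonnet et al. (2017). They have been used to construct particular constant weights with absolutely continuous Furstenberg measures (Bourgain, 2012; Lequen, 2022). Here the weights are arbitrary and vary with the state. We know of no earlier theorem covering all continuous positive weights on a set of rotations.

Place-dependent rotations have mainly been studied in the abelian case, as random walks in quasi-periodic environments (Sinai, 1999; Conze & Guivarc'h, 2000). There, the analogue of our theorems is false. For a circle rotation and its inverse, a driftless policy has an invariant density only when a cohomological equation is solvable (see Dolgopyat et al., 2019). On higher-dimensional tori, even an analytic policy can have several invariant measures (Czudek, 2024).

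For maps that contract on average, Dini-continuous probabilities give uniqueness (Barnsley et al., 1988). Rotations do not contract, and our theorems need no modulus of continuity.

We also borrow the trifurcation count of Burton & Keane (1989) and the weighted norm in the proof of Harris' theorem by Hairer & Mattingly (2011). The occupation measures in Lemma A.1 are a standard large-deviation device. The example in Proposition 3.7 is in the spirit of the biased walks of Azar et al. (1996).

## 5. Limitations and Future Work

First, the constants in (2) depend on the policy and come from compactness arguments. No regularization is needed for mixing to hold, but one could still improve its rate. We report no experiments.

Second, for one-ended groups we obtain only the open dense set of Proposition 3.7. For $d\geq3$, we treat specific moves rather than all groups with infinitely many ends.

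Lastly, the proofs use isometries in an essential way, so they do not cover hyperbolic affine moves on tori.

## 6. Conclusion

On spheres, an invariant density and exponential mixing can be guaranteed by the choice of moves alone. They then hold for every positive continuous policy, and hence at every step of training.

## A. Escape Theorem

Give $G$ a bi-invariant Riemannian metric and fix an admissible policy. Put
$$\epsilon=\min_{s,x}\alpha_s(x),\qquad \omega(r)=\max_{s}\max_{\operatorname{dist}(x,y)\le r}\Big|\log\frac{\alpha_s(x)}{\alpha_s(y)}\Big|.$$
Then $\epsilon>0$, and $\omega(r)\to0$ as $r\to0$.

Write $|g|$ for word length and $B_k=\{g\in\Gamma:|g|\le k\}$. The *walk in environment $x$* moves from $u\in\Gamma$ to $su$ with probability $\alpha_s(ux)$. Right translation by $g$ is a graph automorphism, and it carries the walk in environment $gx$ to the walk in environment $x$.

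Fix $R$ such that $\Gamma\setminus B_R$ has at least three infinite components. We use two classical facts.

**(E1)** For finite non-empty $Z\subset\Gamma$, the graph $\Gamma\setminus B_RZ$ has at least $c_0|Z|$ infinite components, where $c_0=1/|B_{2R+1}|$. Indeed, select at least $c_0|Z|$ points of $Z$ at mutual distances greater than $2R+1$. Each of their $R$-balls separates the graph into at least three infinite parts. The count of Burton & Keane (1989) gives at least as many infinite components as balls. Removing finitely many further vertices cannot decrease this number.

**(E2)** A group with infinitely many ends fixes none of them (Woess, 2000, §21).

### A.1. Return Probabilities

**Lemma A.1.** *There is $\rho<1$ such that $p_n(x,e)\le\rho^n$ for all $x$ and $n$.*

*Proof.* Otherwise there are $x_i$ and $n_i\geq1$ with $p_{n_i}(x_i,e)^{1/n_i}\to1$. Fix the constants
$$\kappa_0=(\epsilon^2/2)^R,\qquad M=\lceil4/(c_0\kappa_0)\rceil,\qquad \eta=\frac{\log 2}{4M}.$$
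Call a function on directed edges *balanced* if, for every set of vertices with finitely many boundary edges, its total on entering edges equals its total on leaving edges. The set itself may be infinite.

*Step 1: a finitely supported balanced flow.* Condition the walk in environment $x_i$ on $W_{n_i}=e$. Let $j_i(u,s)$ be the expected number of crossings of $u\to su$ up to time $n_i$, divided by $n_i$. Put $\nu_i(u)=\sum_sj_i(u,s)$. Then $\nu_i$ is a finitely supported probability measure. The flow $j_i$ is balanced because it is an average of closed paths.

The conditioned law has relative entropy $-\log p_{n_i}(x_i,e)$ with respect to the original law. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\sum_{u,s}|j_i(u,s)-\nu_i(u)\alpha_s(ux_i)|\le\sqrt{\frac{-2\log p_{n_i}(x_i,e)}{n_i}}\longrightarrow0.\tag{4}$$
Pass to a subsequence along which $\sum_u\nu_i(u)\delta_{ux_i}$ converges weakly to a probability measure $\mu$ on $G$. By (4) and continuity of the policy, $\sum_uj_i(u,s)\delta_{ux_i}\to\alpha_s\mu$.

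*Step 2: a bounded balanced flow.* Choose $r$ with $\omega(r)\le\eta$. Let $\chi\geq0$ be continuous, supported within distance $r$ of $e$, and positive at $e$. Define
$$J_s(y)=\int\chi(z^{-1}y)\alpha_s(z)\,d\mu(z),\qquad f=\sum_sJ_s .$$
These functions are continuous and satisfy
$$J_s\ge\epsilon f,\qquad e^{-\eta}\alpha_sf\le J_s\le e^\eta\alpha_sf.\tag{5}$$
For every $y\in G$ and $u\in\Gamma$,
$$J_s(uy)=\lim_i\sum_{g\in\Gamma}\chi(x_i^{-1}g^{-1}y)\,j_i(ug,s).$$
The coefficients on the right do not depend on $(u,s)$. Thus $(u,s)\mapsto J_s(uy)$ is a pointwise limit of locally finite combinations of translates of $j_i$. Each balance condition involves finitely many edges, so this function is balanced.

Balance at a single vertex gives $f(sy)\ge J_s(y)\geq\epsilon f(y)$. The zero set of $f$ is therefore closed and $\Gamma$-invariant. Since $f\not\equiv0$ and $\Gamma$ is dense, $0<\min f\le\max f<\infty$.

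*Step 3: good vertices.* We now keep $f$ fixed, take $i$ large, and drop the index $i$. Put
$$\phi(u)=\nu(u)/f(ux).$$
Call $u$ *accurate* if $\nu(u)>0$ and $j(u,s)/(\nu(u)\alpha_s(ux))\in[e^{-\eta},e^\eta]$ for every $s$. By (4), the inaccurate vertices have $\nu$-mass $o(1)$. At an accurate vertex we have $\nu(su)\ge j(u,s)\geq(\epsilon/2)\nu(u)$. Together with (5) and $f(ux)\geq\epsilon f(sux)$, this gives
$$e^{-2\eta}\le\frac{j(u,s)}{\phi(u)J_s(ux)}\le e^{2\eta},\qquad \phi(su)\ge\frac{\epsilon^2}{2}\phi(u).\tag{6}$$

Call $u$ *good* if every vertex within distance $R+M$ of it is accurate. If $u$ is not good, a nearest inaccurate vertex has mass at least $(\epsilon/2)^{R+M}\nu(u)$. Each inaccurate vertex serves at most $|B_{R+M}|$ such $u$. Hence the vertices that are not good have $\nu$-mass $o(1)$. Since $f$ is bounded above and below,
$$\sum_{u\ \rm good}\phi(u)=(1-o(1))\sum_u\phi(u).\tag{7}$$

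*Step 4: comparison across a cut.* Let $Y$ be a non-empty proper subset of $\Gamma$ with finitely many boundary edges, all with accurate endpoints. Suppose that $\phi\ge t$ at every outside neighbour of $Y$. Let $t'$ be the maximum of $\phi$ on the inner boundary of $Y$.

The flow $J_s(ux)$ has the same total $I>0$ entering and leaving $Y$. By (6), the flow $j$ has total at least $e^{-2\eta}tI$ entering and at most $e^{2\eta}t'I$ leaving. As $j$ is balanced,
$$t'\ge e^{-4\eta}t.\tag{8}$$

*Step 5: counting.* For $t>0$, let $Z_t$ be the finite set of good vertices with $\phi\ge t$, and suppose it is non-empty. By (6), $\phi\ge\kappa_0t$ on $B_RZ_t$.

Let $Y$ be an infinite component of $\Gamma\setminus B_RZ_t$. By (8), its inner boundary contains a vertex $v_1$ with $\phi(v_1)\ge e^{-4\eta}\kappa_0t$. Apply (8) to $Y\setminus\{v_1\}$ to find $v_2$, and continue up to $v_M$. Every vertex involved lies within distance $R+M$ of $Z_t$, so it is accurate. We obtain $M$ distinct vertices of $Y$ at which $\phi\geq e^{-4\eta M}\kappa_0t=\kappa_0t/2$. By (E1),
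$$\#\{\phi\ge\kappa_0t/2\}\ge c_0M|Z_t|.$$
Integrating over $t>0$ gives
$$\frac2{\kappa_0}\sum_u\phi(u)\ge c_0M\sum_{u\ \rm good}\phi(u).$$
Since $c_0M\geq4/\kappa_0$, this contradicts (7). ∎

### A.2. Escape Into Every Branch

**Lemma A.2.** *Let $R'\ge0$ and let $Y$ be an infinite component of $\Gamma\setminus B_{R'}$. There is $c>0$ such that, in every environment, the walk from some vertex of $Y\cap B_{R'+1}$ stays in $Y$ forever with probability at least $c$.*

*Proof.* Appending a path from $g$ to $e$ and using Lemma A.1 gives $p_n(x,g)\le\epsilon^{-|g|}\rho^n$. So the walk visits every finite set finitely often. Moreover, for each $Z$ with finite boundary, $\mathbb P_x(W_n\in Z)$ converges uniformly in $x$. Its limit $\vartheta_x(Z)$ is continuous in $x$, and equals the probability of eventually staying in $Z$.

Suppose that $\vartheta_x(Y)=0$ for some $x$. Every vertex is reached with positive probability, so the Markov property gives $\vartheta_{gx}(Yg^{-1})=0$ for all $g$. Fix $k$. The complement $Y^c$ is connected. If $B_kg\subset Y$, then $Y^cg^{-1}$ lies in a single component of $\Gamma\setminus B_k$, and $\vartheta_{gx}$ gives that component mass $1$.

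The points $gx$ with $B_kg\subset Y$ are dense in $G$, because $Y$ contains translates of arbitrarily large balls. By continuity, every $\vartheta_y$ gives mass $1$ to a single component of $\Gamma\setminus B_k$. As $G$ is connected, that component does not depend on $y$.

Letting $k$ vary, we get an end $\xi$ to which $W_n$ converges almost surely in every environment. Conditioning on the first step gives $\xi s=\xi$ for every $s\in\Sigma$, contrary to (E2).

By compactness, therefore, $\min_x\vartheta_x(Y)>0$. Decompose according to the last visit to $B_{R'}$. This bounds $\vartheta_x(Y)$ by $\sum_n\mathbb P_x(W_n\in B_{R'})$ times the largest probability of staying in $Y$ from a vertex of $Y\cap B_{R'+1}$. The sum is bounded uniformly in $x$. ∎

### A.3. Proof of Theorem 3.2

Fix $x$ and $g$. Let $P$ be the Markov operator of the walk in environment $x$, and let $\Psi(u)>0$ be the probability of ever visiting $g$ from $u$. Then $P\Psi\le\Psi$, and hence $P\sqrt\Psi\le\sqrt\Psi$.

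Given $u$, choose an infinite component $Y$ of $\Gamma\setminus B_R$ with $g\notin Yu$. Lemma A.2 provides $v\in B_{R+1}u$ with
$$\Psi(v)\le(1-c)\max_{B_Ru}\Psi .$$
So some $w\in B_{R+1}u$ satisfies $|\sqrt{\Psi(w)/\Psi(u)}-1|\ge c_1$, where $c_1>0$ is independent of $x$, $g$ and $u$.

Let $k\le R+1$ be the distance from $u$ to $w$. Let $X$ be the value of $\Psi/\Psi(u)$ after $k$ steps from $u$. Since $\mathbb EX\le1$,
$$\mathbb E\sqrt X=\tfrac12\big(1+\mathbb EX-\mathbb E(\sqrt X-1)^2\big)\le1-\tfrac12\epsilon^{R+1}c_1^2=:\theta .$$
Hence $P^{R+1}\sqrt\Psi\le\theta\sqrt\Psi$ everywhere. As $\Psi(g)=1$ and $\Psi\le1$,
$$p_n(x,g)\le P^n\sqrt\Psi(e)\le\theta^{\lfloor n/(R+1)\rfloor}.\qquad∎$$

## B. Master Mixing Theorem

Let $\beta_\delta$ be the normalized indicator of the $\delta$-ball about $e$ in $G$, and write $\nu_\delta=\nu*\beta_\delta$. Let $H^{(r)}$ denote the $r$-neighbourhood of $H$. We use two results of Benoist & de Saxcé (2016).

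**Spectral gap** (their Theorem 1.2). Under our assumptions on $\Gamma$, the operator $Q$ has spectral radius less than $1$ on the mean-zero functions of $L^2(G)$.

**Flattening** (their Lemma 2.5). Given $\kappa>0$, there is $\varepsilon_0>0$ such that the following holds for small $\delta$. Let $\nu$ be a symmetric probability measure with $\|\nu_\delta\|_2^2\ge\delta^{-1/2}$. Suppose that $\nu*\nu(H^{(r)})\le\delta^{-\varepsilon_0}r^\kappa$ for all $r\ge\delta$ and all proper closed connected subgroups $H$. Then $\|\nu_\delta*\nu_\delta\|_2\le\delta^{\varepsilon_0}\|\nu_\delta\|_2$.

### B.1. Contraction of High Frequencies

**Lemma B.1.** *Under (3), there is $c'>0$ such that, for every $n\ge n_0$ and $x\in G$, all but finitely many irreducible representations $\varpi$ of $G$ satisfy $\|\varpi(m_{x,n})\|\le e^{-c'n}$.*

*Proof.* We first claim that there is $A>0$ such that, for every $k\geq1$ and every proper closed connected $H$, the set $Z=B_k\cap H^{(e^{-Ak})}$ fixes a non-zero vector of $V(K)$.

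The group $H$ fixes a unit vector $v\in V$. This is clear if $H$ is trivial. Otherwise $H$ fixes $\bigwedge^{\dim H}\mathfrak h$ pointwise, whereas $G$ does not, since $\mathfrak g$ is simple, and we project this line to $V$. Thus $\|gv-v\|\le Ce^{-Ak}$ for $g\in Z$.

If the claim fails for $Z$, the matrix obtained by stacking the $g-I$, $g\in Z$, in a rational basis of $V$ has a non-zero minor of order $\dim V$. This minor is an element of $K$ whose denominator and conjugates are at most $e^{Ck}$. Taking its norm shows that its absolute value is at least $e^{-C'k}$. Cramer's rule then gives $\max_{g\in Z}\|gv-v\|\ge e^{-C''k}$. This is impossible for large $A$, which proves the claim.

Write $\sigma=\sigma_{x,n}$. The measure $\sigma^{*2\ell}$ is supported in $B_{4n\ell}$. If $2r\le e^{-4An\ell}$, then symmetry, the claim and (3) give, for every $y\in G$,
$$\sigma^{*\ell}(yH^{(r)})^2\le\sigma^{*2\ell}(H^{(2r)})\le e^{-2cn\ell}.$$
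This bound, being uniform in $y$, persists under further convolution on the left. Put $\kappa=c/(4A)$ and $\ell_0=\lceil\log(1/\delta)/(4An)\rceil$. Taking $\ell=\lfloor\log(1/(2r))/(4An)\rfloor$, we obtain
$$\sigma^{*\ell'}(H^{(r)})\le e^{cn}(2r)^\kappa\qquad(\ell'\ge\ell_0,\ r\ge\delta).$$
The bound is trivial when $\ell\le0$. For fixed $n$ and small $\delta$, its right side is at most $\delta^{-\varepsilon_0}r^\kappa$. Note that $\kappa$, and hence $\varepsilon_0$, does not depend on $n$.

Apply flattening successively to $\sigma^{*\ell_0},\sigma^{*2\ell_0},\sigma^{*4\ell_0},\dots$. We always have $\|\nu_\delta\|_2\le C\delta^{-\dim G/2}$ and $\|(\nu*\nu)_\delta\|_2\le C\|\nu_\delta*\nu_\delta\|_2$. So within $N_0=\lceil\dim G/\varepsilon_0\rceil$ doublings we reach $\ell_1\le2^{N_0}\ell_0$ with $\|(\sigma^{*\ell_1})_\delta\|_2^2\le\delta^{-1/2}$.

Let $|\varpi|$ be the norm of the highest weight, and take $\delta=c_G/|\varpi|$ for a small constant $c_G$. Then $\|\varpi(\beta_\delta)-I\|\le1/2$, and Weyl's formula gives $\dim\varpi\geq1/(C\delta)$. Parseval's identity yields
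$$\tfrac14\dim\varpi\ \|\varpi(m_{x,n})\|^{4\ell_1}\le\delta^{-1/2}.$$
Therefore $\limsup_{|\varpi|\to\infty}\|\varpi(m_{x,n})\|\le\exp(-An/2^{N_0+1})$. Take $c'=A/2^{N_0+2}$. ∎

### B.2. Proof of Theorem 3.3

*Step 1: freezing.* Fix $1<q<\infty$ and put $c_q=2c'\min(1/q,1-1/q)$. Choose $r$ with $\omega(r)<c_q/2$, and an $r$-net $x_1,\dots,x_N$ of $G$. Since the moves are isometries,
$$p_n(x,g)\le e^{n\omega(r)}p_n(y,g)\qquad\text{whenever }\operatorname{dist}(x,y)\le r.\tag{9}$$
Since $L^n\varphi(y)=\sum_gp_n(g^{-1}y,g)\varphi(g^{-1}y)$, it follows that
$$|L^n\varphi|\le e^{n\omega(r)}\sum_{i=1}^N m_{x_i,n}*|\varphi|.\tag{10}$$

Fix $n\geq n_0$ with $2Ne^{-c_qn/2}\le1/2$. Convolution with $\beta_\delta$ acts on each isotypic component of $L^2(G)$ by a scalar in $[-1,1]$ that tends to $1$ as $\delta\to0$. By Lemma B.1, for small $\delta$ each operator
$$\psi\mapsto m_{x_i,n}*(\psi-\beta_\delta*\psi)$$
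has norm at most $2e^{-c'n}$ on $L^2$. It has norm at most $2$ on $L^1$ and on $L^\infty$, hence at most $2e^{-c_qn}$ on $L^q$. Also $\|\beta_\delta*\psi\|_q\le\|\beta_\delta\|_\infty\|\psi\|_1$.

Thus (10) gives $\|L^n\varphi\|_q\le\frac12\|\varphi\|_q+C\|\varphi\|_1$. Iterating, and using that $L$ is a contraction of $L^1$, we find $\Lambda<\infty$ and $a_k\to0$ with
$$\|L^k\varphi\|_q\le a_k\|\varphi\|_q+\Lambda\|\varphi\|_1.\tag{11}$$

*Step 2: contraction.* By the spectral gap and interpolation, the norm $b_k$ of $Q^k$ on mean-zero $L^q$ functions tends to $0$. Choose $k$ with $a_k+2\Lambda b_k\le1/2$, and put $t=(\epsilon|\Sigma|)^k$. The operator $L^k-tQ^k$ is positive and multiplies integrals by $1-t$. For mean-zero $\varphi$, therefore,
$$\|L^k\varphi\|_1\le(1-t)\|\varphi\|_1+tb_k\|\varphi\|_q .$$
Combine this with (11), using the equivalent norm $\|\varphi\|_*=\|\varphi\|_1+\frac{t}{2\Lambda}\|\varphi\|_q$. We get
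$$\|L^k\varphi\|_*\le(1-t/2)\|\varphi\|_* .$$
Hence $h=1+\sum_{n\geq0}L^n(L1-1)=\lim_n L^n1$ exists in every $L^q$, $q<\infty$, and (2) holds. The set $\{h>0\}$ is $\Gamma$-invariant up to null sets, because $h(sy)\geq\epsilon h(y)$. Since $\Gamma$ is dense, it has full measure.

*Step 3: uniqueness.* Let $\mu$ be any invariant probability measure. Invariance and (9), with $r=\delta$, give $\mu_\delta\le e^{k\omega(\delta)}L^k\mu_\delta$. Take $q=2$ and $a_k\le1/2$ in (11). Then
$$\|\mu_\delta\|_2\le e^{k\omega(\delta)}\big(\tfrac12\|\mu_\delta\|_2+\Lambda\big).$$
So $\|\mu_\delta\|_2$ stays bounded as $\delta\to0$. Thus $\mu$ has an $L^2$ density, which equals $h$ by (2).

*Step 4: the sphere.* Write $\mathbb S^d=G/G_0$. Functions and measures on the sphere correspond to right $G_0$-invariant ones on $G$. For a lifted policy, this correspondence commutes with the dynamics. Both conclusions therefore descend to the sphere. ∎

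## C. Mixing on Spheres

Suppose that $\Gamma$ acts on a set $\Omega$ in which $\Gamma_v$ fixes a point $z$. Let $T$ be the action of $m_{x,n}$ on $\ell^2(\Omega)$. Then
$$\sigma_{x,n}^{*\ell}(\Gamma_v)\le\langle(T^*T)^\ell\delta_z,\delta_z\rangle\le\|T\|^{2\ell}.$$
To prove (3), it thus suffices to show $\|T\|\le Ce^{-cn}$, uniformly in $x$ and $v$.

### C.1. Proof of Theorem 3.4

Every proper closed subgroup of $\mathrm{SO}(3)$ is virtually abelian. So $\Gamma$ is dense and every $\Gamma_v$ is amenable. Take $\Omega=\Gamma/\Gamma_v$. By amenability, $\|T\|$ is at most the norm of convolution by $m_{x,n}$ on $\ell^2(\Gamma)$.

The group $\Gamma$ has the rapid decay property: convolution by a function $m$ supported in $B_n$ has norm at most $C(1+n)^C\|m\|_{\ell^2}$. For virtually free groups this follows from Haagerup (1979).

In general, $\Gamma$ lies in $\mathrm{SO}_3(\mathcal O_{K,S})$ for a finite set $S$ of places containing the archimedean ones. A sum of three squares is anisotropic over the real field $K$. Hence this group is a cocompact lattice in $\prod_{w\in S}\mathrm{SO}_3(K_w)$ (Borel, 1963). Each non-compact factor is $\mathrm{PGL}_2(K_w)$, which acts properly and cocompactly on a hyperbolic plane, a hyperbolic 3-space or a tree. Cocompact lattices in finite products of isometry groups of proper Gromov hyperbolic spaces have rapid decay (Chatterji, 2003). The property passes to finitely generated subgroups.

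By Theorem 3.2, $\|m_{x,n}\|_{\ell^2}^2\le\max_gp_n(x,g)\le Ce^{-cn}$. This proves (3), and Theorem 3.3 applies. ∎

### C.2. Proof of Theorem 3.5

For $d=2$ and $d=3$, the rational points of $G$ contain a free group of rank two (Tits, 1972). The preceding proof applies to it in both cases, since proper closed subgroups of the unit quaternions are also virtually abelian. Assume now $d\ge4$. We use a ping-pong construction over $\mathbb Q_5$, following Tits.

*Step 1: the rotations.* Embed $\mathbb Q(i)$ in $\mathbb Q_5$ so that $2+i$ has valuation $1$. For $1\le k\le\lfloor(d+1)/2\rfloor$, put
$$\zeta_k=\Big(\frac{2+i}{2-i}\Big)^k\frac{\mathfrak q_k}{\overline{\mathfrak q}_k},$$
where the $\mathfrak q_k$ are Gaussian primes with distinct prime norms greater than $5$. The $\zeta_k$ have complex modulus $1$, are multiplicatively independent, and have $5$-adic valuation $k$. Let $a_0\in\mathrm{SO}_{d+1}(\mathbb Q)$ rotate the $k$-th of these mutually orthogonal coordinate planes by $\zeta_k$.

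Every non-zero power of $a_0$ generates a dense subgroup of a maximal torus, with Lie algebra $\mathfrak t$. This torus splits over $\mathbb Q_5$, and no root has valuation $0$ at $a_0$. Decompose $V(\mathbb Q_5)$ into non-trivial irreducible representations $E$. In each of them, $a_0$ and $a_0^{-1}$ are proximal, meaning that each has a simple dominant eigenvalue. Their attracting points in $\mathbb P(E)$ are the highest and lowest weight lines.

Choose $b_0=ya_0y^{-1}$, with $y\in\mathrm{SO}_{d+1}(\mathbb Q)$, subject to two conditions:

- $\mathfrak t$ and $\operatorname{Ad}(y)\mathfrak t$ generate $\mathfrak g$.
- In each $\mathbb P(E)$, the attracting points of $a_0^{\pm1}$ avoid the repelling hyperplanes of $b_0^{\pm1}$, and conversely.

Both conditions are Zariski open. The first is non-empty, since a conjugate of $\mathfrak t$ contains an element with non-zero component in every root space. The second is non-empty by irreducibility. Rational points are Zariski dense in the connected group $\mathrm{SO}_{d+1}$, so $y$ exists.

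Put $a=a_0^N$, $b=b_0^N$ and $\Sigma=\{a^{\pm1},b^{\pm1}\}$. By the first condition, $\Gamma$ is dense for every $N\geq1$. By the second, for large $N$ the four attracting points in each $\mathbb P(E)$ have disjoint compact open neighbourhoods $U_s$ with
$$sU_t\subset U_s\qquad(t\ne s^{-1}).\tag{12}$$
So $\Gamma$ is free on $a,b$, and Appendix A applies.

A non-zero $v\in V(\mathbb Q)$ has a non-zero component in some $E$, and $\Gamma_v$ fixes the corresponding line. It remains to bound $\|T\|$ for each of the finitely many sets $\Omega=\mathbb P(E)$.

*Step 2: capture.* Root the Cayley tree at $e$ and fix $z\in\Omega$. Call a non-empty reduced word $g=s_k\cdots s_1$ *captured* if $gz\in U_{s_k}$. By (12), all descendants of a captured word are captured.

There is $k_0$, independent of $z$, such that every word $g$ has a captured descendant within distance $k_0$. To see this, pick $s\in\{a^{\pm1}\}$ and $s'\in\{b^{\pm1}\}$, neither cancelling the leftmost letter of $g$. The semigroup they generate is dense in $G$, hence Zariski dense, hence irreducible on $E$. So some word in $s,s'$ moves $gz$ off the repelling hyperplane of $s$. A further power of $s$ moves it into $U_s$. Compactness of $\mathbb P(E)$ bounds the length required.

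Consider the first visit of the walk to an uncaptured word of length $k$. With probability at least $\epsilon^{k_0}$, it then goes straight to a captured descendant. By Lemma A.2 with $R'=0$, it stays in the subtree of that descendant forever with probability at least $c$. In that event it never visits an uncaptured word of length $k+k_0$. By induction, for some $c_2>0$,
$$\mathbb P_x(\text{the walk visits an uncaptured word of length }k)\le Ce^{-c_2k},\tag{13}$$
uniformly in $x$ and $z$.

*Step 3: the Schur test.* Take $c$ from Theorem 3.2 and put $k=\lfloor cn/4\rfloor$, so that $|B_k|\le2e^{cn/2}$. The operator $T$ assigns weight $m_{x,n}(g)$ to each transition $z\to gz$. Call this transition *regular* if $|g|\geq k$ and the ancestor of $g$ of length $k$ is captured for $z$. Split $T=T_{\rm reg}+T_{\rm irr}$ accordingly. Both parts have total weight at most $1$ into each point and out of each point.

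By (13) and Theorem 3.2, the irregular weight out of any point is at most $Ce^{-c_2k}+C|B_k|e^{-cn}$.

For a regular transition into a given point $z'$, the leftmost letter of $g$ is determined by which $U_s$ contains $z'$. Remove that letter and repeat. This shows that $z'$ and $|g|$ determine the leftmost $|g|-k$ letters of $g$. So at most $(n+1)|B_k|$ words contribute, and the regular weight into $z'$ is at most $C(n+1)|B_k|e^{-cn}$.

Both bounds are exponentially small in $n$. The Schur test, applied to each part, gives $\|T\|\le Ce^{-c_3n}$ with $c_3>0$. This proves (3), and Theorem 3.3 applies. ∎

## D. Exact Flow Matching and Role of the Hypotheses

### D.1. Proof of Corollary 3.6

Work on $G$ and write $\varphi^g(y)=\varphi(yg)$. For any family of weights $w=(w_s)$, let $L_w$ be the operator $L$ with these weights. If $f\in L^q$ and $(I-L)f=u$, then
$$(I-L)(f^g-f)=u^g-u+L_{\alpha^g-\alpha}f^g.$$
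The function $f^g-f$ has mean zero, and by (2) the operator $I-L$ is invertible on mean-zero functions. Hence
$$\|f^g-f\|_q\le C\big(\|u^g-u\|_q+\max_s\|\alpha_s^g-\alpha_s\|_\infty\|f\|_q\big).\tag{14}$$

Suppose that $\alpha$ and $u$ are $\gamma$-Hölder. Then (14) gives $\|f*\beta_\delta-f\|_q\le C\delta^\gamma$. The kernels $\beta_\delta$ commute, so Hölder's inequality gives
$$\|f*\beta_\delta-f*\beta_{\delta/2}\|_\infty\le C\delta^{\gamma-\dim G/q}.$$
For $q>\dim G/\gamma$, summing over dyadic $\delta$ shows that $f$ is continuous.

Suppose instead that $\alpha$ is smooth. By (14), $u\in W^{1,2}$ implies $f\in W^{1,2}$. For a left-invariant vector field $D$, we then have $(I-L)Df=Du+L_{D\alpha}f$. By induction, $u\in W^{k,2}$ implies $f\in W^{k,2}$. Thus $f$ is smooth when $u$ is.

Apply this first to $f=h$ and $u=0$. The zero set of $h$ is closed and $\Gamma$-invariant, hence empty. Since $h$ is bounded, (2) gives summable $L^2$-mixing.

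Next take $u=f_{\rm init}-f_{\rm term}$, the difference of the two densities, and $f=\sum_{n\geq0}L^nu$. Then $f\lambda$ is a signed solution of (1). Any other finite solution differs from it by an invariant signed measure $\xi$. We have $|\xi|\pi^*_\to\geq|\xi|$ with equal total masses, so $|\xi|$ and $\xi^\pm$ are invariant. By uniqueness, $\xi$ is a multiple of $h\lambda$. Setting $f_0=f+\max(-f/h)\,h$ gives the stated non-negative solutions. ∎

### D.2. Proof of Proposition 3.7

*Part 1.* Put $p=|\Sigma|$ and choose measurable sets $A_k$ with $\lambda(A_k)=(2p)^{-k}$. Let $d_k(x)$ be the least number of moves from $x$ to $A_k$, and put $\psi=\sup_k(k-d_k)^+$. Since $\lambda\{d_k<k\}\le2^{-k}$, the function $\psi$ is finite almost everywhere. It changes by at most $1$ under a move. Define
$$w=(2p)^\psi,\qquad \alpha_s(x)=\frac{w(sx)}{\sum_tw(tx)},\qquad \tilde h(x)=w(x)\sum_tw(tx),$$
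and use the uniform policy on the exceptional null set. This policy is bounded below. Symmetry of $\Sigma$ gives $L\tilde h=\tilde h$. Also $\int\tilde h\,d\lambda=\infty$, because $\tilde h\ge w^2/2$ and $\int_{A_k}w^2d\lambda\ge(2p)^k$.

Suppose that $h\in L^1$ is a non-zero invariant density. For $t>0$, the integrable function $\varphi=(th-\tilde h)^+$ satisfies $L\varphi\ge\varphi$, and hence $L\varphi=\varphi$. So $\{th>\tilde h\}$ is $\Gamma$-invariant, and is null or conull. Therefore $h/\tilde h$ is constant, which is impossible.

*Part 2.* The property says that some power of $L$ has norm less than $1$ on mean-zero $L^2$ functions. The density $h$ is then obtained as in Appendix B.2. This condition is open.

For density, take an admissible policy and an invariant probability measure $\mu$. Smooth each $\alpha_s\mu$ with a continuous non-negative rotation-invariant kernel of small range. Call the result $J_s$, and put $f=\sum_sJ_s$. The measure $\mu$ has full support, so $f>0$. The admissible policy $\alpha'_s=J_s/f$ is uniformly close to $\alpha$ and preserves $f\lambda$.

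Let $P'$ be its Markov operator. Since $\alpha'$ and $f$ are bounded above and below,
$$\|\psi\|^2_{L^2(f\lambda)}-\|P'\psi\|^2_{L^2(f\lambda)}=\int\operatorname{Var}_{s\sim\alpha'(x)}[\psi(sx)]\,f(x)\,d\lambda(x)\ge c\big(\|\psi\|_2^2-\|Q\psi\|_2^2\big).$$
By the gap of $Q$, the right side is at least $c'\operatorname{Var}_{f\lambda}(\psi)$. So $P'$ is a strict contraction on the mean-zero functions of $L^2(f\lambda)$. Duality gives (2) for $q=2$. ∎
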